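# A SHORT PROOF OF THE LIMITING SUBGRADIENT FORMULAS FOR MINIMAL TIME FUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimal time function of a nonempty closed target in a Banach space, with a closed, bounded, and convex velocity set having the origin in its interior. Mordukhovich and Nam showed that its limiting subgradients generate the limiting normal cone to the target at in-set points, and that its right-sided limiting subgradients do the same for enlargements of the target at out-of-set points. We give one short proof of both results. It rests on two lemmas, obtained from the definitions and a nested-set argument of Bishop and Phelps, and on the uniform boundedness principle. We also recover the known $\varepsilon$-subgradient estimates and, under well-posedness, the projection estimates, and we show that completeness of the space cannot be omitted.

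**Key words:** Variational analysis, Minimal time functions, Limiting subgradients, Normal cones, Bishop–Phelps lemma, Banach spaces

**Mathematical Subject Classification (2000):** 49J52, 49J53, 90C31

## 1 Introduction

This paper concerns generalized differentiation of the *minimal time function*

$$\tau(x):=\inf_{w\in\Omega}p(w-x),\qquad p(u):=\inf\{t>0\mid u\in tF\}. \tag{1.1}$$

Our *standing assumptions* are that $X$ is a real Banach space, the *target set* $\Omega\subset X$ is nonempty and closed, and the *velocity set* $F\subset X$ is closed, bounded, and convex with $0\in\operatorname{int}F$. When $F$ is the unit ball, $\tau$ is the distance function of $\Omega$.

The main results of Mordukhovich and Nam [11] relate limiting subgradients of $\tau$ to limiting normals. Their Theorem 3.6 treats *in-set* points $\bar x\in\Omega$. Their Theorem 4.4 treats *out-of-set* points, where the target is replaced by its *enlargement*

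$$\Omega_r:=\{x\in X\mid \tau(x)\le r\},\qquad r=\tau(\bar x).$$

For distance functions such results go back to Thibault [16] and to [10]; see also [9]. Fréchet subgradients of (1.1) in Banach spaces were studied by He and Ng [6].

The proof in [11] passes through five auxiliary results: Proposition 3.2, Theorems 3.4 and 3.5, Lemma 4.1, and Theorem 4.2. Later treatments cover more general data but keep this scheme. To pass from subgradients to normals, they apply Ekeland's principle [5] to a perturbed auxiliary function [12, Theorem 4.3], [14, Lemma 5.4]. For the converse, they first prove an in-set estimate [12, Proposition 4.2], [13, Theorem 2.3]. At out-of-set points this estimate is transferred to $\Omega_r$ by computing the minimal time function of $\Omega_r$, and a further argument handles the points below the level $r$; see [15, Theorem 5.2]. Limiting subgradients for a more general problem are also computed by Ivanov and Thibault [7], whose proofs are not part of the comparison made here.

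Our aim is a simpler proof of the two theorems of [11] under their original assumptions. It differs from the above scheme in three ways.

- The level $r\ge0$ is a parameter throughout. The two theorems become one, and the minimal time function of $\Omega_r$ is never needed.
- The point carrying the normal is found from the linear functional alone. No auxiliary function is built, and the subgradient inequality is tested at a single point to locate it.
- Time is allowed to be *negative*. One inequality then covers points above, on, and below the level $r$, and it replaces both the in-set estimate and its transfer to enlargements.

Several ingredients are borrowed. Translating a nearly optimal segment and then using a variational principle is the idea of [11, Theorem 3.5]; for distance functions compare [2, 10]. Forward and backward moves along $F$ are used, in separate arguments, in [4, 6, 11]. The normalization in the final limit appears in the proof of [15, Theorem 5.4]. Proposition 2.2 is the lemma of Bishop and Phelps [1], a linear case of Ekeland's principle, and we include its classical proof.

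The paper has the following plan. Section 2 gives the definitions and two preliminary facts. Section 3 proves the main theorem. Section 4, which is not needed for that proof, derives further estimates of [11] and discusses completeness.

We write $\mathbb B$ for the closed unit ball of $X$ and $\xrightarrow{w^*}$ for weak$^*$ convergence of sequences in $X^*$. With $F^\circ$ denoting the polar of $F$, put

$$R:=\sup_{v\in F}\|v\|,\qquad L:=\sup_{x^*\in F^\circ}\|x^*\|,\qquad \sigma(x^*):=\sup_{v\in F}\langle -x^*,v\rangle .$$

In the notation of [11] these are $\|F\|$, $\|F^\circ\|$, and $p_{F^\circ}(-x^*)$.

## 2 Definitions and Preliminaries

We use the constructions of [9]. Let $\varphi\colon X\to\mathbb R$ be continuous and let $\varepsilon\ge0$. The set $\widehat\partial_\varepsilon\varphi(x)$ of *$\varepsilon$-subgradients* consists of those $x^*\in X^*$ such that, for each $\gamma>\varepsilon$,

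$$\langle x^*,y-x\rangle\le\varphi(y)-\varphi(x)+\gamma\|y-x\|\quad\text{for all }y\text{ near }x.$$

For $x\in S\subset X$, the set $\widehat N_\varepsilon(x;S)$ of *$\varepsilon$-normals* consists of those $x^*$ such that, for each $\gamma>\varepsilon$,

$$\langle x^*,y-x\rangle\le\gamma\|y-x\|\quad\text{for all }y\in S\text{ near }x.$$

The *limiting subdifferential* $\partial\varphi(\bar x)$ is the set of weak$^*$ limits of sequences $x_k^*\in\widehat\partial_{\varepsilon_k}\varphi(x_k)$ with $x_k\to\bar x$ and $\varepsilon_k\to0$. Requiring also $\varphi(x_k)\ge\varphi(\bar x)$ gives the *right-sided limiting subdifferential* $\partial_\ge\varphi(\bar x)$ of [10]. The *limiting normal cone* $N(\bar x;S)$ is defined in the same way from $x_k^*\in\widehat N_{\varepsilon_k}(x_k;S)$ with $x_k\in S$. It is a cone containing the origin.

The gauge $p$ is sublinear, $F=\{p\le1\}$, and $\|u\|\le Rp(u)\le RL\|u\|$. Sublinearity gives

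$$\tau(x-u)\le\tau(x)+p(u)\quad\text{for all }x,u\in X. \tag{2.1}$$

Hence $\tau$ is Lipschitz continuous with constant $L$, and every $\Omega_r$ is closed. Also $\Omega_0=\Omega$, since $\Omega$ is closed.

The first proposition describes how to reach an enlargement in a time of either sign.

**Proposition 2.1 (reaching enlargements in signed time).** *Let $y\in X$, $r\ge0$, and $t>\tau(y)-r$. Then $y+tv\in\Omega_r$ for* SOME *$v\in F$ if $t\ge0$, and for* EVERY *$v\in F$ if $t<0$.*

**Proof.** Let $t\ge0$. Since $r+t>\tau(y)$, there is $v\in F$ with $y+(r+t)v\in\Omega$, and then $\tau(y+tv)\le p(rv)\le r$. If $t<0$, then (2.1) gives $\tau(y+tv)\le\tau(y)-t<r$ for every $v\in F$. △

The second is the lemma of Bishop and Phelps [1].

**Proposition 2.2 (support points for cones).** *Let $E\subset X$ be closed and bounded, and let $w\in E$, $x^*\in X^*$, and $\kappa>0$. Then there is $z\in E$ such that*

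$$\kappa\|z-w\|\le\langle x^*,z-w\rangle\qquad\text{and}\qquad\langle x^*,y-z\rangle\le\kappa\|y-z\|\ \text{ for all }y\in E. \tag{2.2}$$

**Proof.** For $y\in E$, the set $E(y):=\{u\in E\mid\kappa\|u-y\|\le\langle x^*,u-y\rangle\}$ is closed and contains $y$. By the triangle inequality, $u\in E(y)$ implies $E(u)\subset E(y)$. Put $z_0:=w$ and choose $z_n\in E(z_{n-1})$ maximizing $x^*$ over $E(z_{n-1})$ up to $1/n$. Then $\kappa\|u-z_n\|\le1/n$ on $E(z_n)$, so the nested closed sets $E(z_n)$ have exactly one common point $z$. Thus $z\in E(w)$ and $E(z)=\{z\}$, which gives (2.2). △

## 3 Limiting Subgradients via Normals to Targets and Their Enlargements

We first show that an $\varepsilon$-subgradient at $x$ is an approximate normal to each enlargement of level at most $\tau(x)$.

**Lemma 3.1 (from subgradients to normals).** *Let $\varepsilon\ge0$ and $x^*\in\widehat\partial_\varepsilon\tau(x)$. Then $\sigma(x^*)\le1+\varepsilon R$. Moreover, for any $r\in[0,\tau(x)]$ and $\eta>0$ there is $z\in\Omega_r$ with*

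$$x^*\in\widehat N_{\varepsilon+2\eta}(z;\Omega_r)\qquad\text{and}\qquad\|z-x\|\le R\big(\tau(x)-r+\eta\big)+\eta .$$

**Proof.** Given $\eta>0$, choose $0<\delta\le\min\{1,\eta\}$ such that

$$\langle x^*,h\rangle\le\tau(x+h)-\tau(x)+(\varepsilon+\eta)\|h\|\quad\text{whenever }\|h\|\le2\delta. \tag{3.1}$$

Taking $h=-sv$ with $v\in F$ and small $s>0$, we get from (2.1) that $\langle-x^*,v\rangle\le1+(\varepsilon+\eta)R$. As $\eta$ is arbitrary, the first claim follows.

Put $t:=\tau(x)-r+\eta\delta$. Proposition 2.1 gives $v\in F$ with $w:=x+tv\in\Omega_r$. Let $z$ satisfy (2.2) for $E:=\Omega_r\cap(w+2\delta\mathbb B)$ and $\kappa:=\varepsilon+2\eta$, and set $h:=z-w$. By (2.1),

$$\tau(x+h)=\tau(z-tv)\le r+t=\tau(x)+\eta\delta .$$

The first inequality in (2.2) and (3.1) now yield

$$(\varepsilon+2\eta)\|h\|\le\langle x^*,h\rangle\le\eta\delta+(\varepsilon+\eta)\|h\|,$$

that is, $\|h\|\le\delta$. Hence $E$ contains $\Omega_r\cap(z+\delta\mathbb B)$, and the second inequality in (2.2) shows that $x^*\in\widehat N_\kappa(z;\Omega_r)$. Finally, $\|z-x\|\le Rt+\delta$. △

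The converse passage takes place at the point itself.

**Lemma 3.2 (from normals to subgradients).** *Let $r=\tau(x)$, $\varepsilon\ge0$, and $x^*\in\widehat N_\varepsilon(x;\Omega_r)$. Then*

$$x^*\in\widehat\partial_{c\varepsilon}(\lambda\tau)(x)\qquad\text{with }\ \lambda:=\sigma(x^*)\ \text{ and }\ c:=1+LR .$$

**Proof.** Fix $\gamma>\varepsilon$ and choose $\delta>0$ such that $\langle x^*,w-x\rangle\le\gamma\|w-x\|$ on $\Omega_r\cap(x+\delta\mathbb B)$. Let $c\|y-x\|<\delta$ and put $s:=\tau(y)-r$, so that $|s|\le L\|y-x\|$. Take $t>s$ so close to $s$ that $\|y-x\|+R|t|\le\delta$. Whenever $v\in F$ and $y+tv\in\Omega_r$, the choice $w=y+tv$ gives

$$\langle x^*,y-x\rangle\le t\langle-x^*,v\rangle+\gamma\big(\|y-x\|+R|t|\big). \tag{3.2}$$

By Proposition 2.1, we may replace $t\langle-x^*,v\rangle$ by $t\lambda$ in (3.2). Indeed, if $t\ge0$, some $v$ is admissible and $t\langle-x^*,v\rangle\le t\lambda$. If $t<0$, every $v\in F$ is admissible and $\inf_{v\in F}t\langle-x^*,v\rangle=t\lambda$. Letting $t\downarrow s$, we obtain

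$$\langle x^*,y-x\rangle\le\lambda\big(\tau(y)-\tau(x)\big)+c\gamma\|y-x\| ,$$

which proves the lemma. △

We can now prove the main theorem. For $\bar x\in\Omega$ it is [11, Theorem 3.6]. For $\bar x\notin\Omega$ it is [11, Theorem 4.4], where the right-hand side of (3.4) is written as a union over $\lambda\ge0$, with $0\cdot\emptyset$ understood as $\{0\}$.

**Theorem 3.3 (limiting subgradients and limiting normals at arbitrary points).** *Under the standing assumptions, let $\bar x\in X$ and $r:=\tau(\bar x)$. Then*

$$\partial_\ge\tau(\bar x)\subset N(\bar x;\Omega_r)\cap\{x^*\in X^*\mid\sigma(x^*)\le1\}, \tag{3.3}$$

$$N(\bar x;\Omega_r)=\{0\}\cup\bigcup_{\lambda>0}\lambda\,\partial_\ge\tau(\bar x). \tag{3.4}$$

*In particular, for $\bar x\in\Omega$ we have*

$$\partial\tau(\bar x)\subset N(\bar x;\Omega)\cap\{x^*\in X^*\mid\sigma(x^*)\le1\}\quad\text{and}\quad N(\bar x;\Omega)=\bigcup_{\lambda>0}\lambda\,\partial\tau(\bar x). \tag{3.5}$$

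**Proof.** Let $x^*\in\partial_\ge\tau(\bar x)$, and take $x_k\to\bar x$, $\varepsilon_k\to0$, and $x_k^*\xrightarrow{w^*}x^*$ with $\tau(x_k)\ge r$ and $x_k^*\in\widehat\partial_{\varepsilon_k}\tau(x_k)$. Lemma 3.1 with $\eta=1/k$ gives $z_k\in\Omega_r$ such that $x_k^*\in\widehat N_{\varepsilon_k+2/k}(z_k;\Omega_r)$, and $z_k\to\bar x$ because $\tau(x_k)\to r$. It also gives $\langle-x_k^*,v\rangle\le1+\varepsilon_kR$ for each $v\in F$. Passing to the limit, we get (3.3), and hence "$\supset$" in (3.4).

Conversely, let $0\ne x^*\in N(\bar x;\Omega_r)$, and take $x_k\to\bar x$ in $\Omega_r$, $\varepsilon_k\to0$, and $x_k^*\xrightarrow{w^*}x^*$ with $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega_r)$. The numbers $\lambda_k:=\sigma(x_k^*)\le R\|x_k^*\|$ are bounded by the uniform boundedness principle. Moreover, $\liminf\lambda_k\ge\sigma(x^*)>0$, since $0\in\operatorname{int}F$. So we may assume that $\lambda_k\to\lambda\in(0,\infty)$ and that $\lambda_k>R\varepsilon_k$ for all $k$.

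Then $\|x_k^*\|>\varepsilon_k$, so $x_k$ is not an interior point of $\Omega_r$, and therefore $\tau(x_k)=r$. Lemma 3.2 yields

$$x_k^*/\lambda_k\in\widehat\partial_{c\varepsilon_k/\lambda_k}\tau(x_k).$$

Hence $x^*/\lambda\in\partial_\ge\tau(\bar x)$, which proves (3.4).

If $\bar x\in\Omega$, then $\Omega_r=\Omega$ and $\bar x$ minimizes $\tau$. Thus $0\in\partial\tau(\bar x)=\partial_\ge\tau(\bar x)$, and (3.5) follows. △

**Remark 3.4 (the normalizing factor).** For $r>0$ the choice of $\lambda_k$ matters. The proof of Theorem 4.4 in the report version of [11] divides by $\sigma(x_k^*)+1$. For $X=\mathbb R$, $F=[-1,1]$, $\Omega=(-\infty,0]$, $x_k=\bar x=1$, and $x_k^*=1$, this would place $1/2$ in $\partial_\ge\tau(1)=\{1\}$. The statement of that theorem is not affected.

## 4 Further Subgradient Estimates and the Role of Completeness

Lemma 3.1 with $r=0$ contains [11, Theorem 3.5]. The two lemmas also give [11, Theorems 3.4 and 4.2], with the same constant.

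**Corollary 4.1 (two-sided estimates of $\varepsilon$-subgradients).** *Let $x\in X$, $r:=\tau(x)$, and $\varepsilon\ge0$. Put $D_\varepsilon:=\{x^*\mid\sigma(x^*)\le1+\varepsilon R\}$ if $r=0$, and $D_\varepsilon:=\{x^*\mid|\sigma(x^*)-1|\le\varepsilon R\}$ if $r>0$. Then*

$$\widehat\partial_\varepsilon\tau(x)\subset\widehat N_\varepsilon(x;\Omega_r)\cap D_\varepsilon\subset\widehat\partial_{(1+2LR)\varepsilon}\tau(x).$$

**Proof.** Let $x^*\in\widehat\partial_\varepsilon\tau(x)$. It is an $\varepsilon$-normal to $\Omega_r$ at $x$ because $\tau\le\tau(x)$ on $\Omega_r$, and $\sigma(x^*)\le1+\varepsilon R$ by Lemma 3.1. If $0<t<r$, Proposition 2.1 at the level $r-t+t^2$ gives $v\in F$ with $\tau(x+tv)\le r-t+t^2$. For small $t$, inequality (3.1) with $h=tv$ yields $\sigma(x^*)\ge1-t-(\varepsilon+\eta)R$. Letting $t\downarrow0$ and $\eta\downarrow0$ proves the first inclusion.

For $x^*\in D_\varepsilon$ and all $y\in X$ we have

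$$\big(\sigma(x^*)-1\big)\big(\tau(y)-\tau(x)\big)\le\varepsilon RL\|y-x\|,$$

where for $r=0$ we use $\tau(y)\ge\tau(x)$. Together with Lemma 3.2, this proves the second inclusion. △

Next let $M(x):=\{w\in\Omega\mid p(w-x)=\tau(x)\}$. The *well-posedness condition* of [11, Definition 3.7], in the form used in the proofs there, holds at $\bar x\notin\Omega$ if the following is true: whenever $\varepsilon_k\downarrow0$, $x_k\to\bar x$, and $\widehat\partial_{\varepsilon_k}\tau(x_k)\ne\emptyset$, some sequence $w_k\in M(x_k)$ has a convergent subsequence.

The next statement contains [11, Theorems 3.8 and 5.3]. We include it for completeness; the argument is essentially that of [14, Proposition 4.4 and Theorem 4.6].

**Corollary 4.2 (limiting subgradients via projections under well-posedness).** *Let the well-posedness condition hold at $\bar x\notin\Omega$, and let $x^*\in\partial\tau(\bar x)$. Then $\sigma(x^*)\le1$, and there is $\bar w\in M(\bar x)$ such that*

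$$x^*\in N(\bar w;\Omega),\qquad -x^*\in\partial p(\bar w-\bar x),\qquad x^*\in\partial\tau\big(t\bar w+(1-t)\bar x\big)\ \text{ for all }t\in(0,1].$$

**Proof.** Take $x_k\to\bar x$, $\varepsilon_k\downarrow0$, and $x_k^*\xrightarrow{w^*}x^*$ with $x_k^*\in\widehat\partial_{\varepsilon_k}\tau(x_k)$. Along a subsequence, points $w_k\in M(x_k)$ converge to some $\bar w$, and $\bar w\in M(\bar x)$ by continuity. With $u_k:=w_k-x_k$, relations (2.1) and (1.1) give

$$\tau(x_k+h)\le\tau(x_k+tu_k+h)+tp(u_k),\qquad\tau(x_k+h)\le p(u_k-h)\qquad\text{for all }h\in X.$$

Both are equalities at $h=0$, since $\tau(x_k)=p(u_k)$ and $\tau(x_k+tu_k)\le(1-t)p(u_k)$. Consequently $x_k^*\in\widehat\partial_{\varepsilon_k}\tau(x_k+tu_k)$ and $-x_k^*\in\widehat\partial_{\varepsilon_k}p(u_k)$. Passing to the limit gives the last two inclusions. The remaining claims follow by taking $t=1$ and applying (3.5). △

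We conclude by showing that some use of completeness, such as Proposition 2.2, is unavoidable. The example is built from a convex set without support points; such sets are known from Klee [8] and from Borwein and Tingley [3].

**Example 4.3 (failure of (3.5) in an incomplete space).** Let $X$ be the space of finitely supported real sequences with the $\ell^2$ norm, and let $F=\mathbb B$. The set

$$C:=\Big\{x\in X\ \Big|\ \sum_{n\ge1}(nx_n-1/n)^2\le2\Big\}$$

is closed and convex, and $0\in C\subset3\mathbb B$. For $x\in C$, the linear functional $\ell(h):=\sum_n(n^2x_n-1)h_n$ is discontinuous, so $\{\ell<0\}$ is dense in $X$. Expanding the square shows that $x+th\in C$ if $\ell(h)<0$ and $t>0$ is small. Hence every $\varepsilon$-normal to $C$ has norm at most $\varepsilon$.

Take a sequence $\{e_k\}_{k\ge2}$ dense in the unit sphere, and set

$$C_k:=4^{-k}e_k+16^{-k}C,\qquad\Omega:=\{0\}\cup\bigcup_{k\ge2}C_k .$$

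The sets $C_k$ lie in disjoint closed annuli shrinking to the origin, so $\Omega$ is closed and agrees with $C_k$ near each point of $C_k$. Every $\varepsilon$-normal to $\Omega$ therefore has norm at most $\varepsilon$. At the origin this follows from $4^{-k}e_k\in\Omega$ and the density of $\{e_k\}$. Thus $N(0;\Omega)=\{0\}$.

Now fix $y\notin C$ and a subgradient $x^*$ of the continuous convex function $\operatorname{dist}(\cdot;C)$ at $y$. Then $x^*\neq0$. The point $y_k:=4^{-k}e_k+16^{-k}y$ is at distance $O(16^{-k})$ from $C_k$, and for large $k$ it is at distance at least $4^{-k}/2$ from $\Omega\setminus C_k$. So $\tau=\operatorname{dist}(\cdot;C_k)$ near $y_k$ for large $k$, which gives $x^*\in\widehat\partial_0\tau(y_k)$. Since $y_k\to0$, we obtain $x^*\in\partial\tau(0)\setminus N(0;\Omega)$.
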